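# Bayesian Analysis of the Generalized Additive Proportional Hazards Model with Threshold Effects: Equally Spaced Knots and Diophantine Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian bootstrap posterior of the generalized additive proportional hazards model when the link function has finitely many jumps or kinks. The prior is a bounded spline sieve with a random number of equally spaced knots. Although the prior has no parameter for knot locations, the posterior aligns its grid with the thresholds by rational approximation. We determine the contraction rate from above and below, up to logarithmic factors, for almost every vector of thresholds. For $m$ jumps and splines of degree zero, its exponent is $(m+1)/(4m+2)$ rather than the $1/4$ suggested by smoothness.

This gain has a cost in coverage. Consider the credible ball at the most probable number of knots, inflated by a large multiple of the customary factor $\sqrt{\log n}$. For one jump and degree zero, its coverage tends to one if and only if the jump location is rational or has a continued fraction with bounded partial quotients. At every other location, hence at almost every location, coverage tends to zero along a subsequence, whatever the multiple. A series test gives the exact additional inflation needed at almost every location. For splines of positive degree, no additional inflation is needed.

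**Keywords:** B-spline, continued fraction, credible set, partial likelihood, posterior contraction rate.

**MSC2020 subject classifications:** Primary 62F15; secondary 62G20, 62N02, 11K60.

## 1 Introduction

The proportional hazards model (Cox, 1972) relates a survival time to covariates $z=(z_1,\dots,z_b)$ through its hazard function. The generalized additive version (GA-PH; Hastie and Tibshirani, 1990) is

$$\log\lambda(t\mid z)=f(z)+\log\lambda_0(t),\qquad f(z)=\sum_{a=1}^b f_a(z_a).\tag{1}$$

Kim, Yoo and Kim (2024) analyze (1) by combining the Bayesian bootstrap (BB) prior of Kim and Lee (2003) for $\lambda_0$ with a sieve prior for $f$. In their sieve all components are splines on one equally spaced grid, whose size may be random. Their theory concerns smooth links, but their examples include threshold effects. They simulate from a step function, and in colon cancer data they find a hazard that stops increasing at about four lymph nodes.

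In this paper we ask what such a sieve does at a threshold. One might expect that equal spacing cannot adapt to a local feature, so that global smoothness determines the rate. However, changing the number $K$ of cells moves the knots. If a threshold is unusually close to a fraction $j/K$, then that $K$ fits unusually well, and the posterior finds it.

We obtain two consequences. (i) The contraction rate is governed by simultaneous rational approximation of the thresholds, and it can be polynomially faster than smoothness suggests. Thresholds in different components compete for the common grid, so the exponent can deteriorate with the number of components even though the model is additive. (ii) For splines of degree zero, the posterior can remain at one good fraction after its spread has become much smaller than its bias. For a single jump we characterize exactly the locations at which credible balls then fail, and we find the inflation that repairs them almost everywhere.

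Adaptive rates over smoothness classes for equally spaced spline priors are given by Huang (2004) and Shen and Ghosal (2015). For a step function, bounds based on smoothness give only the exponent $1/4$. Van der Pas and Ročková (2017) obtain nearly parametric rates for step functions that a small regular grid represents exactly, which requires rational jump locations. Random knot locations are a different remedy (Sharef et al., 2010; Belitser and Serra, 2014).

The closest work on coverage is by Szabó, van der Vaart and van Zanten (2015) and Rousseau and Szabó (2020). The first paper constructs deceptive truths from long gaps in a coefficient sequence. It also proves coverage under a *polished tail* condition and argues that this condition is generic. The second extends the condition to sieve priors, including regular histograms. It proves coverage after inflation by a multiple of $\sqrt{\log n}$ and shows that this factor can be necessary. We show that, for regular histograms, a single step at a typical location is already deceptive, even after this inflation. Our preliminary Theorem 1 is a partial likelihood counterpart of oracle bounds in Rousseau and Szabó (2020) and Han (2021). The number theory that we use is known.

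Section 2 describes the model and prior. Section 3 gives the contraction rates and Section 4 the coverage results. Section 5 contains concluding remarks. All proofs are in the Supplementary Material that follows it.

## 2 Model, prior and posterior

### 2.1 Model and data

Let $(X_i,z_i)$, $i\le n$, be independent and identically distributed, with $z_i\in[0,1]^b$ and $b$ fixed. Given $z_i$, the survival time $X_i$ follows (1) with parameters $f^*$ and $\lambda_0^*$. The censoring times $C_i$ are i.i.d. and independent of these pairs. The data $D$ consist of $T_i=\min(X_i,C_i)$, $\delta_i=\mathbb I(X_i\le C_i)$ and $z_i$. Their law is $P_n^*$.

A link is an additive function, defined up to a constant. We represent it with $\int_0^1f_a=0$ for all $a$, and put $\|f\|^2=\sum_a\int_0^1f_a^2$. The components of $f^*$ are bounded by a constant $A$.

Fix the spline degree $s\ge0$. We call $f^*$ a *threshold link* if, up to a constant,

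$$f^*(z)=g(z)+\sum_{j=1}^m\theta_j\,(z_{a_j}-\xi_j)_+^r,\qquad 0\le r\le s.\tag{2}$$

Here $m\ge1$, $r$ is an integer, $y_+^0=\mathbb I(y\ge0)$, and $g$ is additive with components in $C^{s+1}[0,1]$. We assume that $\theta_j\ne0$, that $\xi=(\xi_1,\dots,\xi_m)\in(0,1)^m$, and that the pairs $(a_j,\xi_j)$ are distinct. Thus $r=0$ gives jumps and $r=1$ gives kinks.

For threshold links we take $A=2(\max_a\|g_a\|_\infty+\sum_j|\theta_j|)$. We set $\chi=0$ if every $g_a$ is a polynomial of degree at most $s$, and $\chi=1$ otherwise.

### 2.2 Prior

For $K\ge2$, let $B_{K,1},\dots,B_{K,K+s}$ be the B-splines of degree $s$ on $[0,1]$ with simple interior knots $j/K$ and repeated boundary knots. Let $V_K$ be the space of links whose components lie in their span. Its dimension is $d_K=b(K+s-1)$. The sieve $\mathcal S_K$ consists of the elements of $V_K$ whose B-spline coefficients all lie in $[-L,L]$. The constant $L$ is sufficiently large in terms of $s$ and $A$.

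Given $K$, the prior $\pi_K$ has a density on $\mathcal S_K$ proportional to the product of $N(0,\sigma^2)$ densities of the coefficients. We use only that its density with respect to the uniform distribution on $\mathcal S_K$ lies between $e^{-CK}$ and $e^{CK}$.

The prior probabilities $w_n(K)$ are supported on $\mathcal K_n=\{2,\dots,\lfloor\sqrt n\rfloor\}$. Unless stated otherwise, they satisfy

$$w_n(K)\ge n^{-C_wK},\qquad K\in\mathcal K_n,\tag{3}$$

for a constant $C_w$. Uniform, truncated geometric and truncated Poisson weights all qualify.

Put $E_K(u)=\min_{f\in V_K}\|f-u\|$ and $E_K=E_K(f^*)$. For $y\in\mathbb R^m$, let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z^m$ in the maximum norm.

**Proposition 1.** *For a threshold link and all $K\ge2$,*

$$E_K^2\asymp K^{-2r-1}\langle K\xi\rangle^{\kappa}+\chi K^{-2s-2},\qquad
\kappa=\begin{cases}0,&r<s,\\ 1,&r=s=0,\\ 2,&r=s\ge1,\end{cases}\tag{4}$$

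*where $0^0=1$ and the constants depend only on $f^*$ and $s$.*

### 2.3 BB posterior inference

The BB approach gives the cumulative baseline hazard a jump $\Delta\Lambda_0(t_k)$ at each observed failure time, with prior density $\prod_k1/\Delta\Lambda_0(t_k)$. Failure times are almost surely distinct. Integrating out the jumps gives

$$\Pi(K,df\mid D)\propto e^{\ell(f)}\pi_K(df)\,w_n(K),\qquad
\ell(f)=\sum_{i=1}^n\delta_i\Big\{f(z_i)-\log\sum_{j:T_j\ge T_i}e^{f(z_j)}\Big\}.\tag{5}$$

We write $\hat K$ for a maximizer of $\Pi(K\mid D)$.

## 3 Posterior contraction rates of $f$

The following conditions are assumed throughout.

(A1) For some $\tau<\infty$, $C_i\le\tau$ and $P(C_i=\tau)>0$.

(A2) The density of $z_i$ on $[0,1]^b$ is bounded away from zero and infinity.

(A3) $0<\int_0^\tau\lambda_0^*(t)\,dt<\infty$.

### 3.1 Posterior contraction rate for a bounded link

Put

$$N=n/\log n,\qquad \epsilon_n^2=\min_{K\in\mathcal K_n}\{E_K^2+K/N\}.$$

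**Theorem 1.** *There are constants $M$ and $C$, depending on $f^*$ only through $A$, such that the following hold with probability at least $1-C/n$.*

*(a) $\Pi(\|f-f^*\|^2+K/N>M\epsilon_n^2\mid D)\le n^{-3}$, and $E_{\hat K}^2+\hat K/N\le M\epsilon_n^2$.*

*(b) For all $K\in\mathcal K_n$ and $x>0$,*
$$\Pi\big(\|f-f^*\|^2\le x^2(E_K^2+K/n)\mid K,D\big)\le Cx.$$

### 3.2 Posterior contraction rate for a threshold link

Let $\alpha_0=r+\frac12+\frac{\kappa}{2m}$. Put $\alpha=\alpha_0$ if $\chi=0$ and $\alpha=\min(\alpha_0,s+1)$ if $\chi=1$, and define

$$\psi_n=N^{-\alpha/(2\alpha+1)}.$$

The vector $\xi$ is *badly approximable* if $\inf_{K\ge1}K\langle K\xi\rangle^m>0$. For $m=1$, this means that $\xi$ is irrational and its continued fraction has bounded partial quotients. Badly approximable vectors form a Lebesgue null set.

**Theorem 2.** *For a threshold link,*

$$\Pi\big(\psi_n/M_n\le\|f-f^*\|\le M_n\psi_n\mid D\big)\to1$$

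*in probability in each of the following cases.*

*(a) For Lebesgue almost every $\xi$, with $M_n$ a sufficiently large power of $\log n$.*

*(b) If $\xi$ is badly approximable or $r<s$, with $M_n$ a sufficiently large constant.*

*(c) If $\xi$ is drawn from a Lebesgue density, with any $M_n\to\infty$. Here probability refers to the joint law of $\xi$ and $D$.*

The table shows the exponent $\alpha/(2\alpha+1)$ when $\chi=1$.

| Threshold and degree | $m=1$ | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| Jumps, $s=0$ | 1/3 | 3/10 | 2/7 | 1/4 |
| Jumps, $s\ge1$ | 1/4 | 1/4 | 1/4 | 1/4 |
| Kinks, $s=1$ | 2/5 | 2/5 | 11/28 | 3/8 |

When $r=s=0$, one typical threshold leaves the exponent at its value for the smooth link $g$. When $r=s\ge1$, two do so, and a third lowers it.

**Corollary 1.** *Let $f^*$ be a threshold link. Each of the following has posterior probability tending to one in probability.*

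*(a) For almost every $\xi$ and arbitrary weights on $\mathcal K_n$, even data-dependent ones, $\|f-f^*\|\ge\psi_n(\log n)^{-C}$.*

*(b) If the weights are supported on a nonrandom subset of $\mathcal K_n$ of size $n^{o(1)}$, and $\xi$ is drawn from a density, then $\|f-f^*\|\ge n^{-(2r+1)/(4r+4)-\varepsilon}$ for each fixed $\varepsilon>0$.*

*(c) Suppose that each component has its own $K_a\in\mathcal K_n$, and that (3) holds with $K=\sum_aK_a$. Then the upper bounds of Theorem 2(a,c) hold with $m$ replaced by the largest number of thresholds in one component.*

**Remark.** Kim, Yoo and Kim (2024) use the dimensions $[N^{1/(2p+1)}]$, indexed by an integer smoothness $p$. This list has $O(\log n)$ values, so by (b) it forfeits the polynomial gain under any weights. Sharing the grid matters as well. With $s=0$ and one typical jump in each component, the exponent is $(b+1)/(4b+2)$ for a common grid, while separate grids attain $1/3$.

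## 4 Coverage of credible balls

Fix $\gamma\in(0,1)$. Let $\bar f$ be the mean of $\Pi(\cdot\mid\hat K,D)$. Let $\rho_n$ be the smallest radius of a ball around $\bar f$ that has mass at least $1-\gamma$ under this distribution. For a nondecreasing sequence $\omega_n\ge1$, define

$$\mathcal C_n=\big\{f:\|f-\bar f\|\le\omega_n\sqrt{\log n}\;\rho_n\big\}.\tag{6}$$

With uniform weights and constant $\omega_n$, this is the empirical Bayes ball of Rousseau and Szabó (2020). Throughout this section $f^*$ is a fixed threshold link, and a "sufficiently large" constant may depend on it.

### 4.1 Splines of positive degree

**Theorem 3.** *Let $s\ge1$. For all $r\le s$, $m$ and $\xi$, we have $P_n^*(f^*\in\mathcal C_n)\to1$ when $\omega_n$ is a sufficiently large constant.*

By (4), subdividing the cells sufficiently often reduces the bias by a fixed factor when $s\ge1$. When $s=0$, subdivision can leave the bias at a jump almost unchanged.

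### 4.2 Splines of degree zero

**Theorem 4.** *Let $s=0$, and let $\omega_n=\omega$ be constant.*

*(a) Let $m=1$. If $\xi$ is rational or badly approximable, then $P_n^*(f^*\in\mathcal C_n)\to1$ for sufficiently large $\omega$. For every other $\xi$,*

$$\liminf_{n\to\infty}P_n^*(f^*\in\mathcal C_n)=0\quad\text{for every }\omega.\tag{7}$$

*(b) For every $m\ge1$, (7) holds for almost every $\xi$.*

For example, a jump at $\sqrt2-1$ is covered, whereas a jump at $e-2$ satisfies (7). The next theorem gives the inflation needed at a typical location.

**Theorem 5.** *Let $s=0$ and $m=1$. Put $\nu=2$ if $g$ is constant and $\nu=6$ otherwise. For almost every $\xi$,*

$$\liminf_{n\to\infty}P_n^*(f^*\in\mathcal C_n)=
\begin{cases}1,&\text{if }\ \sum_n 1/(n\,\omega_n^{\nu})<\infty,\\[2pt] 0,&\text{if }\ \sum_n 1/(n\,\omega_n^{\nu})=\infty.\end{cases}$$

Thus a total inflation of $(\log n)^t$ suffices almost everywhere exactly when $t>1$ for a pure step, and exactly when $t>2/3$ for a step on a nonconstant smooth background.

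**Remark.** For a pure unit step, $E_K^2=\langle K\xi\rangle(1-\langle K\xi\rangle)/K$. If $\xi$ is irrational, then $E_{RK}/E_K\to1$ along the continued fraction denominators, for each fixed integer $R$. The general polished tail condition of Rousseau and Szabó (2020) requires this ratio to be bounded away from one for some $R$. It therefore fails at every irrational location and cannot separate the two cases of Theorem 4(a).

**Corollary 2.** *Define $\bar f$ and $\rho_n$ in (6) from the full posterior $\Pi(\cdot\mid D)$. Then Theorem 3 remains true, and Theorems 4 and 5 remain true when $g$ is constant.*

## 5 Concluding remarks

A prior on the number of equally spaced knots also performs a search over knot positions. This search improves the rate when the degree of the spline equals the order of the thresholds. For jumps it also spoils coverage. Splines of positive degree restore coverage, at the slower exponent $1/4$.

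Our results are not uniform in $\xi$, and the coverage failures occur along subsequences of sample sizes. We have not characterized all vectors $\xi$ at which coverage holds when $m\ge2$. Nor have we treated the full posterior ball when $s=0$ and $g$ is nonconstant.

## Supplementary Material

Throughout, $n$ is large and $d=d_K$, so that $K/2\le d\le CK$. The positive constants $c,C$ do not depend on $n$, $K$, $q$ or $\omega_n$. Supremum norms are essential suprema.

### S1 Splines and prior mass

There are linear functionals $\varphi_k$ with $\varphi_k(B_{K,l})=\mathbb I(k=l)$ and
$$|\varphi_k(v)|\le C_sK\int_{\operatorname{supp}B_{K,k}}|v|$$
(Schumaker, 2007, Theorem 4.41). Hence $Q_Kv=\sum_k\varphi_k(v)B_{K,k}$ is a local projection onto the splines, bounded in $L_2$ and $L_\infty$ uniformly in $K$.

It follows that the coefficient vector of $h\in V_K$ has Euclidean norm at most $C\sqrt K\|h\|$, and so

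$$\|h\|_\infty\le C\sqrt K\|h\|.\tag{8}$$

Let $u$ be a link with components bounded by $A$. Applying $Q_K$ to each component and centering gives $u_K\in V_K$. For $L$ large, its coefficients lie in $[-L+1,L-1]$. Since $Q_K$ is a bounded projection, $\|u-u_K\|\le CE_K(u)$.

In coefficient coordinates, $\mathcal S_K$ is a product of $b$ central hyperplane sections of a cube. By Brunn's theorem, a central section is the largest among its parallel sections. Each therefore has volume at least $(2L)^{K+s-1}/\sqrt{K+s}$. The unit ball of $V_K$ lies in a Euclidean ball of radius $C\sqrt K$, whose volume is at most $C^d$. So the volume of $\mathcal S_K$ is at least $c^d$ times that of the unit ball. For any link $u$, any $t>0$ and any fixed $c'>0$, this gives

$$\pi_K(\|f-u\|\le t)\le(Ct)^d,\qquad \int e^{-c'n\|f-u\|^2}\pi_K(df)\le(Cd/n)^{d/2}.\tag{9}$$

If $0<t\le1$ and $v\in V_K$ has coefficients in $[-L+t,L-t]$, then $v+(t/L)\mathcal S_K\subset\mathcal S_K$. Any subset $F$ of $v+(t/L)\mathcal S_K$ with at least half its volume satisfies

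$$\pi_K(F)\ge(ct)^d.\tag{10}$$

### S2 Proof of Proposition 1

First let $g=0$.

*Upper bound.* It suffices to treat one term $(z-\xi_j)_+^r$. Let $t$ be the knot nearest to $\xi_j$.

If $r=s=0$, moving the jump to $t$ costs $|\xi_j-t|=\langle K\xi_j\rangle/K$ in squared norm. If $r<s$, take $v=(z-\xi_j)_+^r$. If $r=s\ge1$, subtract a spline and take $v=(z-\xi_j)_+^s-(z-t)_+^s$.

In the last two cases, $v-Q_Kv$ vanishes outside a $C/K$ neighborhood of $t$, because $Q_K$ is local and reproduces polynomials of degree $s$. On such neighborhoods $|v|$ is $O(K^{-r})$ and $O(|\xi_j-t|K^{1-s})$, respectively. Squaring and integrating gives the upper bound in (4).

*Lower bound.* For large $K$, all other terms of the same component are polynomials on $[t-1/K,t+1/K]$. Rescaling this interval gives
$$E_K^2\ge\theta_j^2K^{-2r-1}\phi(x)^2,\qquad x=K(\xi_j-t)\in[-\tfrac12,\tfrac12].$$
Here $\phi(x)$ is the $L_2[-1,1]$ distance from $(y-x)_+^r$ to $W=\operatorname{span}\{1,y,\dots,y^s,y_+^s\}$.

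- If $r<s$, then $\phi$ is continuous and positive, since $W\subset C^r$.
- If $r=s=0$, then $\phi(x)^2=|x|(1-|x|)$.
- If $r=s\ge1$, then $\phi(x)/|x|$ is continuous and positive for $x\ne0$. As $x\to0$, it tends to the distance from $sy_+^{s-1}$ to $W$, which is positive.

In all cases $\phi(x)^2\ge c|x|^\kappa$, as required.

*General $g$.* Taylor's theorem gives $\|g-g_K\|_\infty\le C\chi K^{-s-1}$. If $\chi=1$, some $g_a^{(s+1)}$ is bounded away from zero on an interval containing no threshold. On each cell in that interval, Taylor's theorem and uniform continuity show that the squared distance from $g_a$ to the polynomials of degree $s$ is at least $cK^{-2s-3}$. Hence

$$E_K(g)\asymp\chi K^{-s-1},\qquad E_K\ge c\chi K^{-s-1}.\tag{11}$$

Together with $|E_K-E_K(f^*-g)|\le E_K(g)$, this proves (4) for large $K$. For each remaining $K$, both sides of (4) vanish exactly when $r=s$, $\chi=0$ and $K\xi\in\mathbb Z^m$. Adjusting the constants gives (4), and likewise (11), for all $K\ge2$. ∎

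### S3 Bounds for the partial likelihood

Let $P_{f,t}$ be the distribution on $\{z_j:T_j\ge t\}$ with weights proportional to $e^{f(z_j)}$. The first derivative and the negative second derivative of $\ell$ are

$$\dot\ell_f(h)=\sum_i\delta_i\{h(z_i)-P_{f,T_i}h\},\qquad H_f(h,h')=\sum_i\delta_i\operatorname{Cov}_{P_{f,T_i}}(h,h').$$

For a threshold link with $s=0$, let $f^{[q]}$ be the link obtained by moving every $\xi_j$ to a nearest multiple of $1/q$. Put $\eta_q=\langle q\xi\rangle/q$.

**Lemma 1.** *On an event $\Omega_n$ of probability at least $1-C/n$, the following hold for all $K\in\mathcal K_n$ and $f\in\mathcal S_K$.*

*(a) $cn\|h\|^2\le H_f(h,h)\le Cn\|h\|^2$ for all $h\in V_K$.*

*(b) With $u=f^*$ and $\Gamma_K=K+\log n$,*

$$-Cn\|f-u\|^2-C\Gamma_K\le\ell(f)-\ell(u)\le-cn\|f-u\|^2+C\Gamma_K.\tag{12}$$

*(c) If $f^*$ is a threshold link, $s=0$, and $q\ge2$ divides $K$, then (12) also holds with $u=f^{[q]}$ and $\Gamma_K=K+\log n+nK\eta_q^2$.*

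*In (a) and (b), the constants depend on $f^*$ only through $A$.*

*Proof.* We use two standard inequalities.

- Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. If its mean has spectrum in $[\mu_-,\mu_+]$, then the sum has spectrum in $[\mu_-/2,2\mu_+]$ with probability at least $1-2ke^{-\mu_-/(8R)}$ (Tropp, 2012, Theorem 1.1).
- Let $U$ be a martingale starting at zero, with jumps bounded by $J$. The event that $|U_\tau|\ge x$ and that its predictable variation is at most $v$ has probability at most $2\exp\{-x^2/(2v+2Jx)\}$ (van de Geer, 1995, Lemma 2.1).

Each probabilistic estimate below fails with probability at most $Cn^{-b-3}$. A union bound therefore covers all $K$ and all choices of $u$.

*Second derivative.* By (A1) and (A3), $P(T_i=\tau\mid z_i)\ge c$ and $P(\delta_i=1)\ge c$. So we may assume that at least $cn$ subjects have $T_i=\tau$ and that at least $cn$ fail. Then, whenever $\|f\|_\infty\le bL$,

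$$c\min_{y\in\mathbb R}\sum_{j:T_j=\tau}\{h(z_j)-y\}^2\le H_f(h,h)\le C\sum_jh(z_j)^2.\tag{13}$$

Let $W$ be a space of links of dimension at most $d+1$ on which $\|h\|_\infty^2\le c_*N\|h\|^2$, where $c_*$ is a small constant. Apply the matrix inequality to the Gram matrices of $W\oplus\mathbb R$, once for the full sample and once for the subjects with $T_j=\tau$. By (A2), both outer terms of (13) are then of order $n\|h\|^2$ on $W$. By (8), $W=V_K$ qualifies, which proves (a).

Next let $u$ be $f^*$ or some $f^{[q]}$, and put $e=u-u_K$. This function is bounded, so Bernstein's inequality gives
$$\sum_je(z_j)^2\le C(n\|e\|^2+\log n).$$
If $v=h+te$ with $h\in V_K$, then $|t|E_K(u)\le\|v\|$. Since $\|e\|\le CE_K(u)$,

$$\|h\|+\|te\|\le C\|v\|.\tag{14}$$

Consequently $\|v\|_\infty\le C(\sqrt K+1/E_K(u))\|v\|$. If $E_K(u)^2\ge C_0/N$ for a large constant $C_0$, then the space $W=V_K+\mathbb Re$ qualifies as above. Otherwise $H_f(e,e)+n\|e\|^2\le C\log n$, and we use the bounds on $V_K$. In both cases, for $v\in V_K-u$ and $\|f\|_\infty\le bL$,

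$$cn\|v\|^2-C\log n\le H_f(v,v)\le Cn\|v\|^2+C\log n.\tag{15}$$

*First derivative.* The score $\dot\ell_{f^*}(h)$ is the terminal value of a counting process martingale. Its jumps are at most $2\|h\|_\infty$, and its predictable variation is at most $C\sum_jh(z_j)^2$.

Apply the martingale inequality on a $1/2$-net of the unit sphere of $V_K$ with at most $5^d$ points. Here $J\le C\sqrt K$, and $J\sqrt{n(K+\log n)}\le Cn$ because $K\le\sqrt n$. This yields
$$|\dot\ell_{f^*}(h)|\le C\sqrt{n(K+\log n)}\,\|h\|,\qquad h\in V_K.$$
The same inequality gives $|\dot\ell_{f^*}(e)|\le C(\sqrt{n\log n}\,\|e\|+\log n)$. By (14),

$$|\dot\ell_{f^*}(v)|\le C\sqrt{n(K+\log n)}\,\|v\|+C\log n,\qquad v\in V_K-u.\tag{16}$$

Taylor's formula, (15) and (16) prove (b).

*Part (c).* The step part of $u=f^{[q]}$ belongs to $V_K$. Hence $e=g-g_K$, and (11) gives $\|e\|_\infty\le CE_K(u)$. By (8) and (14), $\|v\|_\infty\le C\sqrt K\|v\|$ for $v\in V_K-u$.

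Up to a constant, $u-f^*$ is a bounded function supported on strips of total volume at most $m\eta_q$. By Bernstein's inequality, these strips contain at most $C(n\eta_q+\log n)$ sample points. All risk set weights are at most $C/n$, so

$$|\dot\ell_u(v)-\dot\ell_{f^*}(v)|
=\Big|\int_0^1H_{f^*+t(u-f^*)}(u-f^*,v)\,dt\Big|
\le C\sqrt K\,(n\eta_q+\log n)\|v\|.$$

For any $\varepsilon>0$, this is at most $\varepsilon n\|v\|^2+C_\varepsilon K(n\eta_q^2+1)$. Taylor's formula around $u$, with (15) and (16), proves (c). ∎

From now on we work on $\Omega_n$.

### S4 Proof of Theorem 1

**Lemma 2.** *There are constants $\zeta_0>0$ and $M$ with the following property. Let $u$ be $f^*$ or $f^{[q]}$. Suppose that (12) holds for all $K$ in a nonempty set $\mathcal J\subset\mathcal K_n$, with $\Gamma_K\le K+\log n+\zeta_0K\log n$. Put $\epsilon^2=\min_{K\in\mathcal J}\{E_K(u)^2+K/N\}$. Then*

$$\Pi\big(\|f-u\|^2+K/N>M\epsilon^2\mid K\in\mathcal J,D\big)\le n^{-3}.$$

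*If $\hat K\in\mathcal J$, then also $E_{\hat K}(u)^2+\hat K/N\le M\epsilon^2$.*

*Proof.* Since $K/2\le d\le C\sqrt n$, we have $(Cd/n)^{d/2}\le n^{-K/10}$. If $c_1$ and $\zeta_0$ are small, then (9) and (12) give, for every $K\in\mathcal J$,

$$\int e^{c_1n(\|f-u\|^2+K/N)}\,e^{\ell(f)-\ell(u)}\,\pi_K(df)\le e^{c_1K\log n+C\Gamma_K}\,n^{-K/10}\le n^C.$$

Now let $K$ attain $\epsilon^2$. Integrate only over $u_K+(t/L)\mathcal S_K$, with $t=n^{-1/2}$. By (3), (10) and (12),

$$w_n(K)\int e^{\ell(f)-\ell(u)}\,\pi_K(df)\ge e^{-Cn\epsilon^2}.$$

As $n\epsilon^2\ge\log n$, the conditional posterior expectation of $e^{c_1n(\|f-u\|^2+K/N)}$ is at most $e^{Cn\epsilon^2}$. Markov's inequality proves the first claim.

If $\hat K\in\mathcal J$, its conditional posterior probability is at least $n^{-1/2}$. Since $\|f-u\|\ge E_{\hat K}(u)$ on $\mathcal S_{\hat K}$, the second claim follows from the first. ∎

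Let $\hat f_K$ maximize $\ell$ on $\mathcal S_K$. Whenever (12) holds, the inequality $\ell(\hat f_K)\ge\ell(u_K)$ implies

$$\|\hat f_K-u\|^2\le C\{E_K(u)^2+\Gamma_K/n\}.\tag{17}$$

**Lemma 3.** *Let $K\in\mathcal K_n$.*

*(a) $\int\|f-\hat f_K\|^2\,\Pi(df\mid K,D)\le CK/n$.*

*(b) If $E_K^2\le\sqrt{K/n}$, then every ball of radius $x\sqrt{K/n}$ has mass at most $Cx$ under $\Pi(\cdot\mid K,D)$.*

*Proof.* Write $\hat\ell=\ell(\hat f_K)$.

(a) By concavity and the substitution $f\mapsto(f+\hat f_K)/2$,
$$\int_{\mathcal S_K}e^{(\ell-\hat\ell)/2}\,df\le2^d\int_{\mathcal S_K}e^{\ell-\hat\ell}\,df.$$
So the expectation of $e^{(\hat\ell-\ell)/2}$ under $\Pi(\cdot\mid K,D)$ is at most $e^{CK}$. Lemma 1(a) and optimality give $\hat\ell-\ell(f)\ge cn\|f-\hat f_K\|^2$. Jensen's inequality proves (a).

(b) Put $t=\sqrt{K/n}$ and $v=(1-t)\hat f_K+tf_K^*$. The coefficients of $v$ lie in $[-L+t,L-t]$. By concavity, (12) and $E_K^2\le t$,
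$$\hat\ell-\ell(v)\le Ct\,(nE_K^2+K+\log n)\le CK.$$
The set $(t/L)\mathcal S_K$ is symmetric, so $\dot\ell_v(h)\ge0$ on at least half of it by volume. For such $h$, Lemma 1(a) gives $\ell(v+h)\ge\hat\ell-CK$. By (10),
$$\int e^{\ell-\hat\ell}\,d\pi_K\ge(ct)^d.$$
By (9), a ball of radius $xt$ therefore has posterior mass at most $\min\{1,(Cx)^d\}\le Cx$. ∎

Theorem 1(a) is Lemma 2 with $u=f^*$ and $\mathcal J=\mathcal K_n$. For Theorem 1(b) we may assume $x<1/2$. If $E_K^2\ge K/n$, the event in question is empty. Otherwise Lemma 3(b) applies. ∎

### S5 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Put $Q=N^{1/(2\alpha+1)}\le\sqrt N$, so that $\psi_n^2=Q^{-2\alpha}=Q/N$.

If $r<s$, then $E_K^2\asymp K^{-2\alpha}$. By Theorem 1(a), the posterior concentrates on $\|f-f^*\|\le C\psi_n$ and $K\le CQ$. The second inequality implies $\|f-f^*\|\ge E_K\ge c\psi_n$.

Let $r=s$. By Dirichlet's theorem there is a positive integer $q\le Q$ with $\langle q\xi\rangle\le Q^{-1/m}$. Let $x\in[2/Q,1]$, and suppose that

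$$q\ge xQ.\tag{18}$$

Then (4) at $K=q$ gives $\epsilon_n^2\le Cx^{-2s-2}\psi_n^2$. The posterior therefore concentrates on $K\le Q':=Cx^{-2s-2}Q$. Suppose also that

$$\langle K\xi\rangle^m\ge x/Q'\quad\text{for all }K\le\min(Q',\sqrt n).\tag{19}$$

For these $K$, (4) gives $E_K^2\ge cx^2(Q')^{-2\alpha}$. Thus (18) and (19) imply posterior concentration on

$$cx^{C}\psi_n\le\|f-f^*\|\le Cx^{-C}\psi_n.$$

Both conditions hold if $K\langle K\xi\rangle^m\ge x$ for all $K\le\sqrt n$. Taking $x$ constant proves (b).

For $y\le1/2$, the set $\{\xi:\langle K\xi\rangle\le y\}$ has measure $(2y)^m$. By the Borel–Cantelli lemma, almost every $\xi$ satisfies

$$K\langle K\xi\rangle^m\ge c/\log^2(2K)\quad\text{for all }K\ge1.\tag{20}$$

Taking $x=c/\log^2n$ proves (a).

For (c), first discard a set of $\xi$ of arbitrarily small probability, outside which (4) holds with fixed constants. By a union bound, each of (18) and (19) then fails on a set of measure at most $2^mx$. Take $x$ to be a small constant, and use the absolute continuity of the law of $\xi$. ∎

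*Corollary 1.* For (a), relations (4) and (20) give $E_K^2+K/n\ge\psi_n^2(\log n)^{-C}$ on $\mathcal K_n$. Apply Theorem 1(b) with $x=1/\log n$. That bound holds for all $K$ simultaneously, so it holds for every mixture over $K$.

For (b), a union bound shows that, with probability tending to one, $\langle K\xi\rangle\ge n^{-\varepsilon/2}$ for all $K$ in the support. Then $E_K^2+K/n\ge cn^{-\varepsilon-(2r+1)/(2r+2)}$. Apply Theorem 1(b) with $x=n^{-\varepsilon/3}$.

For (c), the bounds (8)–(10) hold with $K=\sum_aK_a\le b\sqrt n$, and there are at most $n^{b/2}$ models. So the proofs of Lemma 1(a,b) and of the first claim of Lemma 2 apply unchanged. The minimum defining $\epsilon_n^2$ is now a sum of $b$ separate minima. Each is bounded as in the proof of Theorem 2, or by (11) if the component has no threshold. ∎

### S6 Proofs of Theorems 3–5 and Corollary 2

Put $K^\circ=N\epsilon_n^2$. By (4), $E_K^2\le C/K$, so $K^\circ\le C\sqrt N=o(\sqrt n)$. Together with Theorem 1, this gives

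$$K^\circ\le NE_K^2+K\ \ \text{for every }K\ge2,\qquad NE_{\hat K}^2+\hat K\le MK^\circ.\tag{21}$$

Lemma 3(a), Markov's inequality and (17) give

$$\rho_n^2\le C\hat K/n,\qquad E_{\hat K}^2\le\|\bar f-f^*\|^2\le CK^\circ/N.\tag{22}$$

Suppose that $K^\circ\le B\hat K$ with $1\le B\le n^{1/5}$. Then $E_{\hat K}^2\le MB\hat K/N\le(\hat K/n)^{1/2}$, and Lemma 3(b) gives $\rho_n^2\ge c\hat K/n$. By (22), for such $B$,

$$K^\circ\le B\hat K\ \text{ and }\ \omega_n^2\ge CB\quad\Longrightarrow\quad f^*\in\mathcal C_n.\tag{23}$$

*Proof of Theorem 3.* For a positive integer $R$, we have $\langle RK\xi\rangle\le R\langle K\xi\rangle$. When $s\ge1$, (4) therefore gives $E_{RK}^2\le CR^{-1}E_K^2$. By (21),
$$K^\circ\le CMR^{-1}K^\circ+R\hat K.$$
Choose $R\ge2CM$ and apply (23) with $B=2R$. ∎

From now on $s=0$, so that $E_K^2\asymp\eta_K+\chi K^{-2}$. Put $K_q=\max(q,\chi N^{1/3})$.

**Lemma 4.** *If $q\ge2$ divides $\hat K$ and $N\eta_q^2\le\zeta_0$, then $\hat K\asymp K_q$.*

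*Proof.* By Lemma 1(c), Lemma 2 applies with $u=f^{[q]}$ and with $\mathcal J$ the multiples of $q$ in $\mathcal K_n$. On $\mathcal J$ we have $E_K(u)\asymp\chi/K$, so $N\epsilon^2\le CK_q$. Hence $\chi N/\hat K^2+\hat K\le CK_q$. Together with $\hat K\ge q$, this proves the claim. ∎

The next lemma shows that an isolated good rational approximation destroys coverage.

**Lemma 5.** *There is a constant $t_0\ge2$ with the following property. Let $q\ge2$ and $p\in\mathbb Z^m$ satisfy $\gcd(p_1,\dots,p_m,q)=1$, and put $\eta=|\xi-p/q|_\infty$. Suppose that*

*(i) $N\eta\ge t_0\,\omega_n^2K_q$;*

*(ii) $N\eta^2\le1/t_0$;*

*(iii) every $p'/K\ne p/q$ with $p'\in\mathbb Z^m$ and $1\le K\le t_0N\eta$ satisfies $|\xi-p'/K|_\infty>t_0\eta$.*

*Then $f^*\notin\mathcal C_n$ on $\Omega_n$.*

*Proof.* Conditions (i) and (ii) give $q\le\sqrt N$ and $q\eta<1/2$, so $\eta=\eta_q$. Using a multiple of $q$ of order $K_q$ in (21), we obtain
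$$K^\circ\le C(N\eta+K_q)\le CN\eta.$$
The second part of (21) now gives $\hat K\le CN\eta$ and $\eta_{\hat K}\le C\eta$. These constants do not depend on $t_0$.

For $t_0$ large, (iii) forces the point of $\hat K^{-1}\mathbb Z^m$ nearest to $\xi$ to be $p/q$. Thus $q$ divides $\hat K$ and $\eta_{\hat K}=\eta$. By (ii) and Lemma 4, $\hat K\le CK_q$. Then (22) and (i) yield

$$\omega_n^2\rho_n^2\log n\le C\omega_n^2K_q/N\le C\eta/t_0,\qquad \|\bar f-f^*\|^2\ge c\eta.$$

For $t_0$ large, the first quantity is smaller than the second. ∎

Let $m=1$ and let $\xi$ be irrational. Denote its partial quotients by $\beta_k$ and its convergents by $p_k/q_k$. We use the following classical facts (Khinchin, 1964, Chapters I–II):

$$\beta_{k+1}q_k\le q_{k+1}\le2\beta_{k+1}q_k,\qquad q_k\ge2^{(k-1)/2},$$

$$\frac1{2q_kq_{k+1}}<\Big|\xi-\frac{p_k}{q_k}\Big|<\frac1{q_kq_{k+1}},\qquad \langle K\xi\rangle>\frac1{2q_{k+1}}\quad(1\le K<q_{k+1}).$$

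Put $\bar\beta_n=\max\{\beta_{k+1}:q_k\le\sqrt n\}$, and let $\nu$ be as in Theorem 5.

**Lemma 6.** *(a) If $\bar\beta_n\le n^{1/10}$ and $\omega_n^\nu\ge C\bar\beta_n$, then $f^*\in\mathcal C_n$ on $\Omega_n$.*

*(b) There are sample sizes $n_k\to\infty$ such that, for large $k$, $n_k\le q_{k+1}^4$ and the inequality $\beta_{k+1}\ge C\omega_{n_k}^\nu$ implies $f^*\notin\mathcal C_{n_k}$ on $\Omega_{n_k}$.*

*Proof.* (a) By (23), it suffices to show that $K^\circ\le C\bar\beta_n^{2/\nu}\hat K$.

Let $\chi=0$, and choose $k$ with $q_k\le\hat K<q_{k+1}$. By (21), $N/(\hat Kq_{k+1})\le CK^\circ$. For a constant $R\ge2$, let $q_l$ be the first denominator that is at least $R\hat K$. Since $q_{l-1}<R\hat K\le\sqrt n$, we have $q_l\le2R\bar\beta_n\hat K$. Also $q_lq_{l+1}\ge R\hat Kq_{k+1}$. Using $K=q_l$ in (21) gives
$$K^\circ\le CK^\circ/R+2R\bar\beta_n\hat K.$$
A large $R$ gives the required bound.

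Let $\chi=1$. Put $Y=(\bar\beta_nN)^{1/3}\le\sqrt n$, and choose $l$ with $q_l\le Y<q_{l+1}$. Then $q_lq_{l+1}\ge Y^2/(2\bar\beta_n)$. Using a multiple of $q_l$ in $[Y,2Y]$ in (21) gives $K^\circ\le CY$. It follows that
$$N\eta_{\hat K}^2\le CY^2/N\to0.$$
Lemma 4 with $q=\hat K$ now gives $\hat K\ge cN^{1/3}$. Hence $K^\circ\le C\bar\beta_n^{1/3}\hat K$.

(b) Write $q=q_k$, $q'=q_{k+1}$ and $c_0=1/\{t_0(t_0+1)\}$. Choose $n=n_k$ with
$$\tfrac12c_0\,qq'^2\le N\le c_0\,qq'^2.$$
For large $k$ this is possible, and $n_k\le q'^4$. We check the conditions of Lemma 5 for $p_k/q_k$.

We have $c_0q'/4\le N\eta\le c_0q'$ and $N\eta^2\le c_0/q$, which gives (ii). If $p'/K\ne p_k/q$ and $K\le t_0N\eta\le q'/(t_0+1)$, then
$$\Big|\frac{p'}K-\frac{p_k}q\Big|\ge\frac1{qK}>(t_0+1)\eta,$$
which gives (iii). Finally, $K_q=q$ if $\chi=0$, and $K_q\le(qq'^2)^{1/3}$ if $\chi=1$. So $N\eta/K_q\ge(c_0/4)\beta_{k+1}^{2/\nu}$, which gives (i). ∎

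*Proof of Theorem 4(a).* For irrational $\xi$, apply Lemma 6(a) if the partial quotients are bounded, and Lemma 6(b) if they are not.

Let $\xi$ be rational. If $\chi=0$, then $K^\circ\le C$. If $\chi=1$, multiples of the denominator give $K^\circ\le CN^{1/3}$, and (21) then gives $\hat K\ge cN^{1/3}$. In both cases (23) applies with a constant $B$. ∎

*Proof of Theorem 5.* We use Theorems 30 and 31 of Khinchin (1964). The first states that, for a positive sequence $\phi_k$, the inequality $\beta_{k+1}\ge\phi_k$ holds infinitely often for almost every $\xi$ if $\sum1/\phi_k=\infty$, and for almost no $\xi$ otherwise. The second gives an integer $B_0\ge2$ such that, for almost every $\xi$, $q_k\le B_0^k$ for all large $k$. In particular, $\beta_k\le k^2$ eventually, so $\bar\beta_n=O(\log^2n)$ almost everywhere.

Suppose that the series in Theorem 5 converges. Then $\omega_n\to\infty$. Put $\phi_k=\omega^\nu_{\lfloor2^{(k-1)/2}\rfloor}$. By Cauchy condensation, $\sum1/\phi_k<\infty$. Applying Khinchin's theorem to $\phi_k/j$ for each integer $j$ gives $\beta_{k+1}=o(\phi_k)$ almost everywhere. Hence $\bar\beta_n=o(\omega_n^\nu)$, and Lemma 6(a) applies.

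Suppose that the series diverges. Put $\phi_k=\omega^\nu_{B_0^{4(k+1)}}$, so that $\sum1/\phi_k=\infty$. Applying Khinchin's theorem to $j\phi_k$ gives $\limsup_k\beta_{k+1}/\phi_k=\infty$ almost everywhere. Since $\omega_{n_k}^\nu\le\phi_k$ eventually, Lemma 6(b) applies for infinitely many $k$. ∎

*Proof of Theorem 4(b).* The case $m=1$ follows from part (a), so let $m\ge2$. For $Q>1$, consider the unimodular lattice

$$\mathcal L_Q=\big\{\big(Q^{1/m}(K\xi-p),\,K/Q\big):p\in\mathbb Z^m,\ K\in\mathbb Z\big\}.$$

For almost every $\xi$, the path $x\mapsto\mathcal L_{e^x}$, $x\ge0$, is equidistributed with respect to Haar measure on the space of unimodular lattices (Kleinbock, Shi and Weiss, 2017, Theorem 1.1). In particular, it visits every nonempty open set at arbitrarily large times. Fix such a $\xi$ that also satisfies (20).

Put $t=2t_0^2\omega^2$, and let $\mu_1\le\mu_2$ be the first two successive minima of a lattice in the maximum norm. The condition $\mu_2>t^2\mu_1$ defines a nonempty open set. It therefore holds for $\mathcal L_Q$ along a sequence $Q\to\infty$.

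By Minkowski's theorem, $\mu_1\le1$. So a shortest vector has nonzero last coordinate, and it corresponds to a primitive pair $(p,q)$ with $1\le q\le Q$. With $\eta=|\xi-p/q|_\infty$,
$$q\eta\le Q^{-1/m}\le q^{-1/m}.$$
Hence $q\to\infty$. By (20) and $m\ge2$, also $q^2\eta\to\infty$.

Choose $n$ with $tq/(2t_0)\le N\eta\le tq/t_0$. Eventually $N\le q^3$, so $K_q=q$ and condition (i) of Lemma 5 holds. Condition (ii) holds because $N\eta^2\le tq^{-1/m}\to0$.

If (iii) failed, there would be a point $p'/K\ne p/q$ with $K\le tq$ and $|\xi-p'/K|_\infty\le t\eta$. Its lattice vector would be linearly independent of the shortest vector and would have norm at most $t^2\mu_1$. This contradicts $\mu_2>t^2\mu_1$. Lemma 5 now proves (7). ∎

*Proof of Corollary 2.* Let $\mathcal G=\{K\in\mathcal K_n:NE_K^2+K\le MK^\circ\}$. By Theorem 1, $\Pi(\mathcal G\mid D)\ge1-n^{-3}$. Since the sieves are bounded, the full posterior mean is within $C\epsilon_n$ of $f^*$.

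Consider the positive statements. When $s\ge1$ or $\chi=0$, our proofs of $K^\circ\le B\hat K$ used only that $\hat K\in\mathcal G$. So $K\ge K^\circ/B$ for every $K\in\mathcal G$. Applying Lemma 3(b) to each such $K$ gives $\rho_n^2\ge cK^\circ/(Bn)$ for the full posterior. Coverage follows as in (23).

Consider the negative statements, with $s=\chi=0$. Under the conditions of Lemma 5, its proof shows that every $K\in\mathcal G$ is a multiple of $q$. By Lemma 2 with $u=f^{[q]}$, the posterior gives mass at least $1-2n^{-3}$ to the multiples $K\le Cq$. For these, $E_K(f^{[q]})=0$. So (17) and Lemma 3(a) yield

$$\int\|f-f^{[q]}\|^2\,\Pi(df\mid D)\le C(q+\log n+nq\eta^2)/n.$$

Every point of the inflated ball therefore has squared distance from $f^{[q]}$ at most
$$C\omega_n^2(q+\log n+nq\eta^2)/N,$$
whereas $\|f^{[q]}-f^*\|^2\ge c\eta$. Condition (i) handles the term $q$. It remains to check that $\omega_n^2(\log n+nq\eta^2)=o(N\eta)$ along the subsequences used above.

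For $m=1$, we have $nq\eta^2\le\log n$ and $N\eta\ge cq_{k+1}\ge cn^{1/4}$. Moreover, $\omega_n$ is constant in Theorem 4, and $\omega_n^2\le\beta_{k+1}=O(\log^2n)$ in Theorem 5.

For $m\ge2$, $\omega_n$ is constant and $N\eta\asymp q$. Also $\log n=O(\log q)$ and $n\eta^2\le tq^{-1/m}\log n\to0$. The required bound holds in both cases. ∎
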